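\documentclass{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}[1]{\mathbb{P}\!\left\{#1\right\}}
\newcommand{\EE}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\One}[1]{\mathbf{1}\!\left\{#1\right\}}
\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\power}{\textnormal{Power}}
\newcommand{\solo}{\textnormal{Solo}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nulls}{\mathcal{H}^0}

\title{The Critical Batch Size for FDR Control without Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

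\begin{abstract}
If batches of hypotheses are analyzed separately, each at false discovery rate (FDR) $\alpha$, the pooled discoveries can have FDR close to one. Existing remedies pass information between batches or make each batch more conservative. We determine how large the batches must be for neither to be needed. We introduce $\solo$, a randomized procedure that sees only one batch and its index. Every fixed union of its outputs has FDR at most $\alpha$ in finite samples, provided the null $p$-values are independent of each other and of the non-nulls and have non-decreasing (for example, uniform) densities. We then consider the two-groups model with a fixed non-increasing $p$-value density $g$. Let $D$ be the Kullback-Leibler divergence from $g$ to the densities that vary by a factor of at most $1/\alpha$, and suppose $0<D<\infty$. If batch $t$ has at least $(1+\varepsilon)(\log t)/D$ hypotheses, then $\solo$, without knowing $g$, attains the limiting power of the oracle adaptive Benjamini-Hochberg method run on all the data. If batch $t$ has at most $(1-\varepsilon)(\log t)/D$ hypotheses, then every FDR-controlling scheme whose batches share neither data nor randomness has power tending to zero.
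\end{abstract}

\section{Introduction}

Suppose that many teams each test a batch of hypotheses and report a list of discoveries. A reader who pools some of these lists would like the pooled list to have a small \emph{false discovery rate} (FDR) \citep{BH95}. Control within each batch does not give this. If all hypotheses are null and $t$ teams independently run the Benjamini-Hochberg (BH) procedure at level $\alpha$, the pooled FDR is $1-(1-\alpha)^t$.

Zrnic, Jiang, Ramdas and Jordan \citep{ZJRJ20} address this failure through coordination. Their algorithms $\text{Batch}_{\text{BH}}$ and $\text{Batch}_{\text{St-BH}}$ set the level of each batch from the outcomes of all earlier batches. Under independence and a monotonicity condition, this controls the FDR over the first $t$ batches, for every $t$. They also point to two things that are missing. The first is a finite-sample guarantee that survives pooling: the modified FDR (mFDR) would survive it, but BH does not control the mFDR. The second is a rigorous account of how power depends on batch size, a question repeated in the survey \citep{RWR23}.

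Coordination is often unavailable. Separate laboratories keep no common ledger, and they do not wait for each other's results. Without a ledger, the standard option is to run batch $t$ at level $\alpha\gamma_t$, for a summable sequence $\gamma_t$. The rejection thresholds then tend to zero, and so does the power, however large the batches are.

In this paper we address both questions for \emph{uncoordinated} testing, in which each batch is analyzed on its own. We construct a procedure, called $\solo$, whose outputs can be pooled. Any fixed union of them has FDR at most $\alpha$ in finite samples, for independent null $p$-values with non-decreasing densities. We then locate the batch size at which the lack of coordination stops costing power. Suppose the $p$-values are i.i.d.\ from a two-groups model with non-increasing density $g$, and define
\begin{equation}\label{eqn:D}
D:=\min\left\{\int_0^1 g\log\frac{g}{g'}\ :\ g'\text{ is a density with }\sup g'\le\frac{\inf g'}{\alpha}\right\}.
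\end{equation}
Assume $0<D<\infty$, and let batch $t$ have $n_t\sim C\log t$ hypotheses. The best limiting power of an uncoordinated scheme with FDR control is
\[
\begin{cases}
0, & \text{if } C<1/D,\\
\text{that of oracle adaptive BH on the pooled data}, & \text{if } C>1/D.
\end{cases}
\]
Thus no range of values of $C$ gives intermediate power. The impossibility result covers schemes tailored to $g$, whereas $\solo$ attains the second line without knowing $g$.

\subsection{Outline}

Section~\ref{sec:prelim} sets up the problem and gives the intuition for our construction. Section~\ref{sec:comp} introduces a single-batch guarantee that implies FDR control for unions. Section~\ref{sec:solo} defines $\solo$ and states that it has this guarantee. Section~\ref{sec:power} gives the matching bounds on power, and Section~\ref{sec:disc} discusses limitations. The Appendix reviews related work and contains all proofs.

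\section{Preliminaries}\label{sec:prelim}

Batch $t\in\mathbb N$ has a fixed size $n_t\ge1$, $p$-values $\bP_t=(P_{t,1},\dots,P_{t,n_t})$, and an unknown set $\nulls_t$ of null indices. We write $\cR_t$ for its rejection set, and put $R_t:=|\cR_t|$ and $V_t:=|\cR_t\cap\nulls_t|$. For a finite, non-random set $T$ of batches, let
\[
\fdr(T):=\EE{\frac{\sum_{t\in T}V_t}{1\vee\sum_{t\in T}R_t}}.
\]
We abbreviate $\fdr(\{1,\dots,t\})$ to $\fdr(t)$, which is the quantity controlled in \citep{ZJRJ20}. When discussing a single batch we drop the index $t$. Integrals without limits are over $[0,1]$.

\begin{definition}
A scheme is \emph{uncoordinated} if each $\cR_t$ is a function of $t$, $\bP_t$ and a random seed, where the seeds of different batches are independent of each other and of the data.
\end{definition}

Our FDR guarantees use the following condition.

\begin{assumption}\label{ass}
The null $p$-values are mutually independent and independent of the collection of non-null $p$-values. Each null $p$-value has a non-decreasing density on $[0,1]$.
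\end{assumption}

The non-null $p$-values may have any joint distribution. The density condition is stronger than super-uniformity. It holds for uniform $p$-values, and for one-sided tests in continuous families with monotone likelihood ratio.

A set $A\subseteq[0,1]^n$ is \emph{decreasing} if $p\in A$ and $p'\le p$ coordinate-wise imply $p'\in A$.

\subsection{Algorithms via Bets against Weak Signals}

This subsection is only meant to give intuition.

Consider a $p$-value density $g'$ with $c\le g'\le c/\alpha$. It can arise from a model with null proportion $c$, in which every hypothesis has posterior null probability at least $\alpha$, whatever its $p$-value. Under slightly weaker signals, any list of discoveries has expected false proportion above $\alpha$. A scheme must then keep the chance that \emph{some} batch reports a discovery bounded away from one. So a typical batch $t$ can report with probability at most about $1/t$.

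In effect, each batch must test the composite hypothesis ``the signals are too weak'' at level $1/t$. This takes $(\log t)/D$ observations. A natural test statistic is $\prod_i b(P_i)$, where $b$ is a positive function with
\begin{equation}\label{eqn:bet}
0<\int(b-1)_+\le\alpha\int(1-b)_+ ,
\end{equation}
because \eqref{eqn:bet} gives $\int bg'\le1$ for every $g'$ as above.

The difficulty lies in what to report once the test is passed. If non-nulls supply only part of the evidence, the batch passes only when its null $p$-values are unusually small, and then the usual estimates of the number of false discoveries are too low.

We therefore use two lists. When the evidence is fragile, we draw $b$ with probability proportional to $\prod_i b(P_i)$ and reject where $b>1$. This weighting tilts each null $p$-value by the known factor $b$, so the bias can be accounted for. When the evidence survives a small handicap, we report a standard list of Storey-BH type. A concentration inequality shows that, if this second case is very rare, the first case is far more frequent and has enough slack to pay for it. Consequently the standard list needs no correction for the number of batches.

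\section{Uncoordinated FDR Control via Composable Procedures}\label{sec:comp}

\begin{definition}\label{def:comp}
A procedure for one batch is \emph{$(\alpha,\gamma)$-composable} if, for every distribution satisfying Assumption~\ref{ass} and every integer $a\ge0$,
\begin{equation}\label{eqn:comp}
\EE{\frac{V-\alpha R+\alpha/2}{R+a}\,\One{R>0}}\le\frac{\alpha\gamma}{1+a}\,\PP{R=0}.
\end{equation}
The integrand is taken to be zero when $R=0$.
\end{definition}

The integer $a$ stands for the unknown number of discoveries made in other batches. Every non-empty list sets aside the error allowance of half a discovery, and this covers the small excess permitted on the right-hand side.

\begin{theorem}\label{thm:comp}
Suppose that batch $t$ of an uncoordinated scheme uses an $(\alpha,\gamma_t)$-composable procedure, and that $\sum_t\gamma_t\le1/2$. Under Assumption~\ref{ass}, $\fdr(T)\le\alpha$ for every finite non-random set $T$.
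\end{theorem}

The theorem covers each single batch, each initial segment of the stream, and any other collection fixed in advance. It needs no monotonicity condition across batches.

\section{Composable FDR Control via Solo}\label{sec:solo}

Fix a batch size $n$, a level $\alpha\in(0,1)$ and a budget $\gamma>0$. Set
\[
\kappa:=\frac{\alpha}{8n},\qquad k:=\lfloor\sqrt n\rfloor,\qquad \rho:=\kappa^{-1/(k+1)} .
\]
The procedure has three ingredients.

\paragraph{The evidence.}
A \emph{bet} is a positive non-increasing step function $b$ on $[0,1]$ that satisfies \eqref{eqn:bet} and has finitely many steps, each of positive length. We join $b$ to the constant function $1$ by a path. Let $\Theta_b:=\log\max b>0$. For $\theta\in(0,\Theta_b]$, define
\[
b_\theta(u):=
\begin{cases}
\max\{1,\ e^{\theta-\Theta_b}\,b(u)\}, & \text{if } b(u)\ge1,\\
\min\{1,\ e^{\sigma(\theta)}\,b(u)\}, & \text{if } b(u)<1,
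\end{cases}
\]
where $\sigma(\theta)\ge0$ is chosen so that
\begin{equation}\label{eqn:balance}
\int(b_\theta-1)_+=\alpha\int(1-b_\theta)_+ .
\end{equation}
There is exactly one such $\sigma(\theta)$. Indeed, the left side lies in $(0,\int(b-1)_+]$, while the right side decreases continuously and strictly from $\alpha\int(1-b)_+$ to $0$ as $\sigma$ goes from $0$ to $-\log\min b$. Each $b_\theta$ is non-increasing, and $b_\theta\to1$ uniformly as $\theta\downarrow0$.

Given a dictionary $\mathcal B$ of $J$ bets, let
\[
W_{b,\theta}(p):=\prod_{i=1}^n b_\theta(p_i),\qquad
Z(p):=\frac1J\sum_{b\in\mathcal B}\int_0^{\Theta_b}e^{-\theta}\,W_{b,\theta}(p)\,d\theta .
\]
The function $Z$ is symmetric and coordinate-wise non-increasing.

\paragraph{The handicap.}
Obtain $p^-$ from $p$ by replacing each $p_i$ with $\min\{\rho p_i,1\}$, and then replacing the $k$ smallest entries with $1$. This reverses the ``hallucination'' of \citep{ZJRJ20}, in which a $p$-value is set to zero.

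\paragraph{The full list.}
Let $\lambda:=1-n^{-1/4}$ and $\Delta:=\sqrt{(n/2)\log(1/\kappa)}$, and estimate the number of nulls by
\[
\widehat n_0:=\frac{\Delta+\sum_i\One{p_i>\lambda}}{1-\lambda}.
\]
The list $\cL(p)$ consists of the indices of the $j$ smallest $p$-values, where $j$ is the largest integer with
\begin{equation}\label{eqn:list}
\widehat n_0\,p_{(j)}+\Delta\le\alpha(j-1).
\end{equation}
It is empty if there is no such $j$. This is Storey-BH \citep{STS04} with a confidence margin, and it does not depend on $\gamma$.

\begin{algorithm}[H]
\caption{The $\solo$ algorithm}\label{alg:solo}
\textbf{Input:} $p$-values $\bP$, level $\alpha$, budget $\gamma$, dictionary $\mathcal B$.
\begin{enumerate}
\item If $\gamma Z(\bP^-)\ge1$ and $\cL(\bP)\ne\emptyset$, reject $\cL(\bP)$ and stop.
\item Otherwise, with probability $1/(1+\gamma Z(\bP))$, abstain: reject nothing and stop.
\item Otherwise, draw $b\in\mathcal B$ and $\theta\in(0,\Theta_b]$ with joint density proportional to $e^{-\theta}W_{b,\theta}(\bP)$, and reject $\{i:b_\theta(P_i)>1\}$.
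\end{enumerate}
\end{algorithm}

In every case the rejected $p$-values are the smallest ones in the batch.

\begin{theorem}\label{thm:solo}
For every $n\ge1$, $\alpha\in(0,1)$, $\gamma>0$ and finite non-empty dictionary, $\solo$ is $(\alpha,\gamma)$-composable. Hence, under Assumption~\ref{ass}, running it on batch $t$ with budget $\gamma_t$, where $\sum_t\gamma_t\le1/2$, gives $\fdr(T)\le\alpha$ for every finite non-random $T$.
\end{theorem}

One successful bet is enough to unlock the full list, as the following deterministic statement shows.

\begin{fact}\label{fact:unlock}
Let $c_b:=e^{-\Theta_b}(1-e^{-\Theta_b})$. If $\cL(\bP)\neq\emptyset$ and some $b\in\mathcal B$ satisfies
\[
\sum_{i=1}^n\log b(P_i^-)\ge\log\frac1\gamma+\log\frac{nJ}{c_b},
\]
then $\solo$ rejects exactly $\cL(\bP)$.
\end{fact}

\section{Batch Size versus Power}\label{sec:power}

We study power in the \emph{two-groups model}. Hypotheses are generated independently, and each is non-null with probability $\pi_1\in(0,1)$. Null $p$-values are uniform. Non-null $p$-values have a non-increasing density $f$ with distribution function $F$. The marginal density is $g:=1-\pi_1+\pi_1f$, with distribution function $G$, and we take $g(1):=\lim_{u\uparrow1}g(u)$. With $N_t:=\sum_{s\le t}n_s$, let
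\[
\power(t):=\frac{\EE{\sum_{s\le t}(R_s-V_s)}}{\pi_1N_t}.
\]

Throughout this section we assume that the constant in \eqref{eqn:D} satisfies $0<D<\infty$. This is equivalent to $g(0+)>g(1)/\alpha$ together with $\int g\log g<\infty$. Both hold for one-sided Gaussian tests with any positive alternative mean.

The largest null proportion compatible with $g$ is $g(1)$. Our benchmark, \emph{oracle adaptive BH}, is BH at level $\alpha/g(1)$ applied to all the data at once. Its limiting threshold is
\[
\tau:=\max\{u\in[0,1]:g(1)\,u\le\alpha G(u)\},
\]
and its limiting power is $F(\tau)$; see \citep{GW02}.

The constant $D$ can be computed by clipping $g$.

\begin{fact}\label{fact:D}
There is a unique $c\in(g(1),1)$ for which $g^\circ:=\min\{\max\{g,c\},c/\alpha\}$ is a density, and
\[
D=\int g\log\frac{g}{g^\circ}=\sup_b\int g\log b .
\]
The supremum is over bets with rational values and breakpoints.
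\end{fact}

For $\alpha=0.05$, $\pi_1=0.1$ and $N(3,1)$ alternatives, one of the settings simulated in \citep{ZJRJ20}, $D$ is roughly $0.06$.

Fix an enumeration of the rational bets. The \emph{default $\solo$ scheme} runs Algorithm~\ref{alg:solo} on batch $t$ with the first $n_t$ of them as its dictionary, and with budget
\[
\gamma_t:=\frac1{2\log(t+e-1)}-\frac1{2\log(t+e)} .
\]
These budgets sum to $1/2$, and $\log(1/\gamma_t)\sim\log t$. Nothing in the scheme depends on $g$.

\begin{theorem}\label{thm:above}
In a two-groups model with $0<D<\infty$, suppose that
\[
\liminf_{t\to\infty}\frac{n_t}{\log t}>\frac1D .
\]
Then the default $\solo$ scheme satisfies $\PP{\cR_t=\cL(\bP_t)}\to1$ and $\liminf_t\power(t)\ge F(\tau)$.
\end{theorem}

Neither the batch size nor the power can be improved, even if FDR control is required only over initial segments and only in two-groups models.

\begin{theorem}\label{thm:below}
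Consider any uncoordinated scheme that has $\fdr(t)\le\alpha$ for all $t$ in every two-groups model. Fix a two-groups model with $0<D<\infty$.
\begin{enumerate}
\item[(a)] If $\limsup_t n_t/\log t<1/D$, then $\power(t)\to0$.
\item[(b)] If $n_t/N_t\to0$, then $\limsup_t\power(t)\le F(\tau)$.
\end{enumerate}
\end{theorem}

Conditionally on the null labels, a two-groups model satisfies Assumption~\ref{ass}, so the default $\solo$ scheme belongs to the class in Theorem~\ref{thm:below}. Theorems~\ref{thm:solo}--\ref{thm:below} thus give the dichotomy stated in the introduction.

\section{Discussion}\label{sec:disc}

We have shown that, in a fixed two-groups model, the best power available without coordination jumps from zero to the oracle value at batch size $(\log t)/D$. We close with the limits of this result and some open questions.

\paragraph{Dependence across batches.}
Multiplying \eqref{eqn:comp} by $a$ and letting $a\to\infty$ gives $\EE{V}\le\alpha\EE{R}+\alpha\gamma$. So if Assumption~\ref{ass} holds within each batch, then $\EE{\sum_{t\in T}V_t}\le\alpha(\EE{\sum_{t\in T}R_t}+1/2)$ under any dependence across batches. This is a finite-sample mFDR guarantee of the kind used in \citep{FS08}. Our FDR guarantee does use independence across batches, and it does not cover a set $T$ chosen after seeing the results.

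\paragraph{Coordinated schemes.}
Theorem~\ref{thm:below} says nothing about algorithms such as $\text{Batch}_{\text{BH}}$ that share information. It also excludes shared randomness. A common coin would let all batches reject everything with probability $\alpha$, a feature of the FDR criterion studied in \citep{NW23}.

\paragraph{Randomization.}
Above the critical size, $\solo$ uses its seed with probability tending to zero, but the randomized step is essential to our proof of validity. We do not know the critical size for deterministic monotone procedures.

\paragraph{Finite samples.}
The FDR guarantee is exact, while the power theorems are asymptotic with $g$ fixed. We have not tuned the constants or evaluated $\solo$ numerically. In practice one would use a short dictionary that approximates $g/g^\circ$ for plausible $g$, which Theorem~\ref{thm:solo} permits. The behavior at $n_t\sim(\log t)/D$, and in sparse models that change with $t$, remains open.

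\appendix

\section{Composition in Prior Work}

The closest work is \citep{ZJRJ20}, described in the introduction. Efron \citep{Efron08} argues from an empirical Bayes viewpoint that separate analyses preserve the overall false discovery rate. Theorem~\ref{thm:solo} gives a frequentist, finite-sample statement of this kind, for a different procedure. Benjamini and Bogomolov \citep{BB14} control the average error over selected families, using levels that depend on how many families are selected. Distributed and integrative methods \citep{QuTE,Pour26,DF26} control a pooled FDR by exchanging or centrally combining statistics. With no communication, the method of \citep{QuTE} reduces to splitting the level among sites.

Another uncoordinated approach is to build a confidence envelope for the false discovery proportion \citep{GW04,KR20} in each batch, with failure probability $\gamma_t$, and take a union bound. The usual envelopes then carry a margin of order $\sqrt{(\log t)/n_t}$, which does not vanish at logarithmic batch sizes. Our list $\cL$ comes from such an envelope, but its failure probability does not depend on $\gamma_t$.

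Several of our tools come from elsewhere. The condition $D>0$ is a form of Chi's criticality condition \citep{Chi07}. Clipped least favorable densities go back to Huber \citep{Huber65}, and the duality in Fact~\ref{fact:D} is an instance of the one between growth-optimal e-values and reverse information projections \citep{GHK24}. Randomization is used to gain power in \citep{XR23,Hao26}. Integrating an exponential weight over a learning rate is familiar from online learning \citep{KvE15}. Lemma~\ref{lem:swap} is a tilted version of Storey's comparison of small and large null $p$-values. The handicap resembles propose-test-release \citep{DL09}, and Lemma~\ref{lem:boost} is a variant of Talagrand's one-sided inequality for two product measures \citep{Tal95}, proved by his induction. The change of measure in Theorem~\ref{thm:below}(a) is the one from Stein's lemma.

\section{Proof of Theorem~\ref{thm:comp}}

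Condition on all non-null $p$-values. The pairs $(V_t,R_t)$ are then independent, and each batch still satisfies Assumption~\ref{ass}. Write $R_T:=\sum_{t\in T}R_t$. Applying \eqref{eqn:comp} to batch $t$, conditionally on $a=R_T-R_t$, gives
\[
\EE{\frac{V_t-\alpha R_t}{1\vee R_T}}
\le-\frac\alpha2\,\EE{\frac{\One{R_t>0}}{1\vee R_T}}
+\alpha\gamma_t\,\EE{\frac{\One{R_t=0}}{1+R_T}} .
\]
In the last term we used that $a=R_T$ when $R_t=0$. Now sum over $t\in T$. Since $\sum_t\One{R_t>0}\ge\One{R_T>0}$ and $\sum_t\gamma_t\le1/2$,
\[
\fdr(T)-\alpha\PP{R_T>0}
\le\frac\alpha2\,\EE{\frac1{1+R_T}-\frac{\One{R_T>0}}{1\vee R_T}}
\le\frac\alpha2\,\PP{R_T=0}.
\]
Hence $\fdr(T)\le\alpha$. \qed

\section{Proof of Theorem~\ref{thm:solo}}

By conditioning, we may treat the non-null $p$-values as constants. For a bet $b$ and $\theta\in(0,\Theta_b]$, define
\begin{align*}
R_\theta&:=\#\{i:b_\theta(P_i)>1\}, & A_\theta&:=\int b_\theta\One{b_\theta>1},\\
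M_\theta&:=\#\{i:b_\theta(P_i)<1\}, & B_\theta&:=\int b_\theta\One{b_\theta<1}.
\end{align*}
Let $V_\theta$ be the number of null indices counted in $R_\theta$, and put
\[
\widehat V_\theta:=M_\theta A_\theta/B_\theta,\qquad W_\theta:=W_{b,\theta}(\bP).
\]
The dependence on $b$ is suppressed. By \eqref{eqn:balance}, $B_\theta>0$.

\subsection{Three Lemmas}

The first lemma says that $\widehat V_\theta$ is a conservative estimate of $V_\theta$ under the weighting used in Step 3.

\begin{lemma}\label{lem:swap}
If $\xi\ge0$ is bounded and coordinate-wise non-decreasing, then
$\EE{V_\theta W_\theta\,\xi(\bP)}\le\EE{\widehat V_\theta W_\theta\,\xi(\bP)}$.
\end{lemma}

\begin{proof}
Fix a null index $i$, whose $p$-value has density $d_i$, and condition on the other $p$-values. Let $\zeta(u)$ be $d_i(u)$ times the value of $\xi$ at $P_i=u$. Then $\zeta$ is non-decreasing. The set $\{b_\theta>1\}$ lies to the left of $\{b_\theta<1\}$, so a weighted average of $\zeta$ over the first set is at most a weighted average over the second:
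\[
\frac1{A_\theta}\int_{\{b_\theta>1\}}b_\theta\,\zeta\le\frac1{B_\theta}\int_{\{b_\theta<1\}}b_\theta\,\zeta .
\]
Multiplying by $A_\theta\prod_{j\ne i}b_\theta(P_j)$ and taking expectations gives
\[
\EE{\One{b_\theta(P_i)>1}W_\theta\,\xi(\bP)}\le\frac{A_\theta}{B_\theta}\,\EE{\One{b_\theta(P_i)<1}W_\theta\,\xi(\bP)}.
\]
Sum over the nulls. Including the non-nulls on the right can only increase that side.
\end{proof}

The second lemma says that the estimated excess of false discoveries telescopes along the path $\theta\mapsto b_\theta$.

\begin{lemma}\label{lem:path}
For every non-increasing $h:\{0,1,\dots\}\to[0,\infty)$ and every value of $\bP$,
\[
\int_0^{\Theta_b}\big(\widehat V_\theta-\alpha(R_\theta-1)\big)\,h(R_\theta)\,e^{-\theta}W_\theta\,d\theta\le\alpha h(0).
\]
\end{lemma}

\begin{proof}
Since $b$ has finitely many steps, $\sigma$ is continuous and piecewise smooth. Differentiating \eqref{eqn:balance} gives $A_\theta=-\alpha B_\theta\,\sigma'(\theta)$ outside a finite set. The derivative $\sigma'$ is bounded, because $B_\theta$ is at least the integral of $b$ over its last step.

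Therefore $\Psi(\theta):=e^{-\theta}W_\theta$, extended by $\Psi(0):=1$, is Lipschitz. Outside a finite set,
\[
\Psi'(\theta)=\big(-1+R_\theta+M_\theta\,\sigma'(\theta)\big)\Psi(\theta)
=-\frac1\alpha\big(\widehat V_\theta-\alpha(R_\theta-1)\big)\Psi(\theta).
\]
So the integral in the statement equals $-\alpha\int_0^{\Theta_b}h(R_\theta)\Psi'(\theta)\,d\theta$.

The count $R_\theta$ is non-decreasing in $\theta$. For each $x\in[0,h(0)]$, the set $\{\theta:h(R_\theta)>x\}$ is thus an interval with endpoints $0$ and some $\theta_x\ge0$. Writing $h(R_\theta)=\int_0^{h(0)}\One{h(R_\theta)>x}\,dx$, we obtain
\[
-\alpha\int_0^{\Theta_b}h(R_\theta)\Psi'(\theta)\,d\theta
=\alpha\int_0^{h(0)}\big(1-\Psi(\theta_x)\big)\,dx\le\alpha h(0).\qedhere
\]
\end{proof}

The third lemma will compare the probabilities of robust and fragile evidence. We write $u^{I}$ for the vector $u$ with the coordinates in $I$ set to zero.

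\begin{lemma}\label{lem:boost}
Let $U$ be uniform on $[0,1]^m$, and let $A$ be a decreasing set with $\PP{U\in A}=q$. For $\rho>1$ and an integer $k\ge0$,
\[
q^+:=\PP{(U/\rho)^I\in A\text{ for some } I \text{ with }|I|\le k}\ge\frac{q}{q+\rho^{-(k+1)}} .
\]
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. For a positive non-increasing function $\psi$ on $[0,1]^m$, let $\psi^*(u):=\max_I\rho^{-|I|}\psi(u^I)$. We first prove that
\begin{equation}\label{eqn:tal}
\EE{\psi(U)}\ \EE{1/\psi^*(U/\rho)}\le1 .
\end{equation}

For $m=1$, scale so that $\psi(0)=1$. Then $\psi^*=\max\{\psi,1/\rho\}$. Put $\beta:=\psi^*(1/\rho)\in[1/\rho,1]$, and write $\EE{\psi^*(U/\rho)}=\beta+y$ with $0\le y<1$. Splitting at $U=1/\rho$,
\[
\EE{\psi(U)}\le\frac{\beta+y}\rho+\beta\Big(1-\frac1\rho\Big)=\beta+\frac y\rho\le\beta(1+y).
\]
By convexity, $1/w\le(1+\beta-w)/\beta$ for $w\in[\beta,1]$, so $\EE{1/\psi^*(U/\rho)}\le(1-y)/\beta$. The product of the two bounds is $1-y^2\le1$.

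For $m>1$, let $\psi_v:=\psi(\cdot,v)$ and $\bar\psi(v):=\EE{\psi_v(U')}$, where $U'$ is uniform on $[0,1]^{m-1}$. We have $\psi^*(\cdot,v)=\max\{\psi_v^*,\psi_0^*/\rho\}$. By induction,
\[
\EE{\frac1{\psi^*(U'/\rho,v)}}\le\min\Big\{\frac1{\bar\psi(v)},\frac\rho{\bar\psi(0)}\Big\}=\frac1{\bar\psi^*(v)} .
\]
The case $m=1$, applied to $\bar\psi$, now gives \eqref{eqn:tal}.

Finally, take $\psi:=1+(L-1)\mathbf 1_A$ with $L:=\rho^{k+1}$. Then $\psi^*\le L$ everywhere, and $\psi^*(U/\rho)\le1$ outside the event defining $q^+$. So \eqref{eqn:tal} yields
\[
\big(1+(L-1)q\big)\big(1-q^++q^+/L\big)\le1 .
\]
This rearranges to $q^+\ge q/(q+(1-q)/L)$, which implies the claim.
\end{proof}

\subsection{Completing the Proof}

Fix $a\ge0$. Let $h(r):=1/((r\vee1)+a)$ and $Y:=V-\alpha(R-1)$. Let $E$ be the event that the algorithm does not abstain in Step 2. Step 1 applies when $\bP$ lies in
\[
S:=\{p:\gamma Z(p^-)\ge1,\ \cL(p)\ne\emptyset\}.
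\]
The set $S$ is decreasing. Indeed, lowering $p$ cannot increase $\widehat n_0$ or any order statistic of $p$ or $p^-$. Hence the conditional probability of abstaining,
\[
\omega(p):=\frac{\One{p\notin S}}{1+\gamma Z(p)},
\]
is coordinate-wise non-decreasing.

\paragraph{The randomized list.}
Given $\bP$, the algorithm reaches Step 3 and draws $(b,\theta)$ with density $\gamma\,\omega(\bP)e^{-\theta}W_\theta/J$. The function $\xi=h(R_\theta)\,\omega$ is non-decreasing in the $p$-values. Applying Lemma~\ref{lem:swap} and then Lemma~\ref{lem:path},
\begin{align}
\EE{Yh(R)\One{\text{Step 3}}}
&=\frac\gamma J\sum_{b\in\mathcal B}\int_0^{\Theta_b}\EE{\big(V_\theta-\alpha(R_\theta-1)\big)h(R_\theta)\,e^{-\theta}W_\theta\,\omega(\bP)}d\theta\notag\\
&\le\frac\gamma J\sum_{b\in\mathcal B}\EE{\omega(\bP)\int_0^{\Theta_b}\big(\widehat V_\theta-\alpha(R_\theta-1)\big)h(R_\theta)\,e^{-\theta}W_\theta\,d\theta}\notag\\
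&\le\frac{\alpha\gamma}{1+a}\,\PP{E^c}.\label{eqn:step3}
\end{align}

\paragraph{The full list.}
Let $n_0$ be the number of nulls, and let $V(u)$ count the null $p$-values that are at most $u$. A non-decreasing density implies super-uniformity, so the null $p$-values can be coupled to lie above $n_0$ independent uniforms. Massart's inequality \citep{Massart90} states that, for $\kappa\le1/2$, the number of these uniforms in $[0,u]$ exceeds $n_0u+\sqrt{(n_0/2)\log(1/\kappa)}$ for some $u$ with probability at most $\kappa$.

So outside an event of probability at most $\kappa$, we have $V(u)\le n_0u+\Delta$ for all $u$. Taking $u=\lambda$ shows that $n_0\le\widehat n_0$. Then \eqref{eqn:list} gives $Y\le0$ whenever Step 1 applies. On the exceptional event, Step 1 still gives $Yh(R)\le R/(R+a)\le n/(n+a)$. With $q:=\PP{\bP\in S}$, it follows that
\begin{equation}\label{eqn:step1}
\EE{Yh(R)\One{\text{Step 1}}}\le\frac n{n+a}\,\min\{q,\kappa\}.
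\end{equation}

\paragraph{Paying for the full list.}
Write each null $p$-value as $P_i=Q_i(U_i)$, with $U_i$ independent and uniform. The quantile function $Q_i$, extended continuously to $0$, is non-negative and concave. Hence $Q_i(u/\rho)\ge Q_i(u)/\rho$.

Apply Lemma~\ref{lem:boost} to the decreasing set of values of $U$ for which $\bP\in S$, noting that $\rho^{-(k+1)}=\kappa$. With probability at least $q/(q+\kappa)$, there is a vector $p\in S$ such that $\rho p_i\ge P_i$ for all but at most $k$ indices $i$.

For such a $p$, the $(j+k)$-th smallest of the numbers $\min\{\rho p_i,1\}$ is at least $P_{(j)}$, for each $j\le n-k$. Every order statistic of $p^-$ is therefore at least the corresponding order statistic of $\bP$. This gives $\gamma Z(\bP)\ge\gamma Z(p^-)\ge1$, and so $\omega(\bP)\le1/2$. We conclude that
\[
\PP{E}\ge\frac{q}{2(q+\kappa)}\ge\frac{\min\{q,\kappa\}}{4\kappa}.
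\]
Since $4\kappa n=\alpha/2$, the right side of \eqref{eqn:step1} is at most
\[
\frac\alpha2\cdot\frac{\PP{E}}{n+a}\le\frac\alpha2\,\EE{h(R)\mathbf 1_E}.
\]

Adding \eqref{eqn:step3} and \eqref{eqn:step1}, and moving this last term to the left, we obtain
\[
\EE{(V-\alpha R+\alpha/2)\,h(R)\,\mathbf 1_E}\le\frac{\alpha\gamma}{1+a}\,\PP{E^c}.
\]
The integrand is positive on $E\cap\{R=0\}$, so that event can be dropped from the left side. Since $E^c\subseteq\{R=0\}$, this proves \eqref{eqn:comp}. The second claim follows from Theorem~\ref{thm:comp}. \qed

\section{Proofs of Facts~\ref{fact:unlock} and~\ref{fact:D}}

\begin{proof}[Proof of Fact~\ref{fact:unlock}]
By construction $b_\theta\ge e^{\theta-\Theta_b}b$. Therefore
\[
Z(p)\ge\frac{e^{-\Theta_b}}J\prod_ib(p_i)\int_0^{\Theta_b}e^{n(\theta-\Theta_b)}\,d\theta\ge\frac{c_b}{nJ}\prod_ib(p_i).
\]
Under the stated condition $\gamma Z(\bP^-)\ge1$, so Step 1 applies.
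\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:D}]
The integral of $\min\{\max\{g,c\},c/\alpha\}$ is continuous and strictly increasing in $c\in[g(1),1]$. It is less than $1$ at $c=g(1)$, because $g(0+)>g(1)/\alpha$. It exceeds $1$ at $c=1$, because $g$ is not constant. This gives existence and uniqueness of $c$.

The function $b^*:=g/g^\circ$ is non-increasing and at least $g(1)/c>0$. Since $g$ and $g^\circ$ are both densities, $\int(g-c/\alpha)_+=\int(c-g)_+$. Hence
\[
\int(b^*-1)_+=\frac\alpha c\int(g-c/\alpha)_+=\frac\alpha c\int(c-g)_+=\alpha\int(1-b^*)_+ .
\]
If a density $g'$ satisfies $c'\le g'\le c'/\alpha$, then
\[
\int b^*g'\le1+\frac{c'}\alpha\int(b^*-1)_+-c'\int(1-b^*)_+=1 .
\]
Jensen's inequality gives $\int g\log(b^*g'/g)\le0$, that is, $\int g\log(g/g')\ge\int g\log b^*$. Equality holds for $g'=g^\circ$, so $D=\int g\log b^*$. The same argument, with a bet $b$ in place of $b^*$ and with $g'=g^\circ$, shows that $\int g\log b\le D$.

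For the reverse bound, split $[0,1]$ into $2^m$ equal intervals. On each, let $b^{(m)}$ be the value of $b^*$ at the right endpoint, rounded down to a multiple of $2^{-m}$. For large $m$ these functions are positive, and they increase to $b^*$ almost everywhere. Since $b^{(m)}\le b^*$, they satisfy the second inequality in \eqref{eqn:bet}. By monotone convergence, $\int g\log b^{(m)}\to D>0$. In particular $b^{(m)}$ eventually exceeds $1$ somewhere, and is then a rational bet.
\end{proof}

\section{Proof of Theorem~\ref{thm:above}}

Write $n=n_t$, which tends to infinity. Limits of random quantities below are in probability.

We first check the evidence. By Fact~\ref{fact:D}, there is a rational bet $b$ with
\[
\int g\log b>\limsup_{t\to\infty}\frac{\log(1/\gamma_t)}{n_t},
\]
and $b$ is in the dictionary for all large $t$. We have $\rho\to1$ and $k=o(n)$. Since $b$ has finitely many jumps and $G$ is continuous, the fraction of indices with $b(P_{t,i}^-)\ne b(P_{t,i})$ tends to zero. As $\log b$ is bounded, the law of large numbers gives
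\[
\frac1n\sum_i\log b(P_{t,i}^-)\to\int g\log b .
\]
Also $\log(nJ/c_b)=o(n)$, because $J=n$. So the inequality in Fact~\ref{fact:unlock} holds with probability tending to one.

Next we examine the full list. The variable $\sum_i\One{P_{t,i}>\lambda}/(n(1-\lambda))$ has mean tending to $g(1)$ and variance $O(n^{-3/4})$, and $\Delta=o(n^{3/4})$. Hence $\widehat n_0/n\to g(1)$.

The function $u\mapsto\alpha G(u)-g(1)u$ is concave, vanishes at $0$, has positive slope there, and is non-negative at $\tau$. It is therefore positive on $(0,\tau)$. Fix $u\in(0,\tau)$, and let $j$ be the number of $p$-values that are at most $u$. Then $j/n\to G(u)$, so $j$ satisfies \eqref{eqn:list} with probability tending to one. In that case $\cL(\bP_t)$ is non-empty and contains every index with $P_{t,i}\le u$.

Fact~\ref{fact:unlock} now gives $\PP{\cR_t=\cL(\bP_t)}\to1$, and
\[
\liminf_{t\to\infty}\frac{\EE{R_t-V_t}}{\pi_1n_t}\ge F(u).
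\]
The quantity $\power(t)$ is the average of these ratios with weights $n_s/N_t$, so $\liminf_t\power(t)\ge F(u)$. Letting $u\uparrow\tau$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:below}}

\paragraph{Part (a).}
Let $c$ and $g^\circ$ be as in Fact~\ref{fact:D}. For $\eta\in(0,1)$, put $g_\eta:=(1-\eta)g^\circ+\eta$ and $c_\eta:=(1-\eta)c+\eta<1$. The density $g_\eta$ is non-increasing and at least $c_\eta$. It is therefore the marginal density of a two-groups model with null proportion $c_\eta$. In that model, the posterior probability that a hypothesis is null is always at least
\[
\alpha':=\frac{(1-\eta)c+\eta}{(1-\eta)c/\alpha+\eta}>\alpha .
\]
Let $q_s$ be the probability, in that model, that $R_s>0$. Conditioning on the $p$-values and the seeds, and using independence of the batches,
\[
\alpha\ge\fdr(t)\ge\alpha'\Big(1-\prod_{s\le t}(1-q_s)\Big)\qquad\text{for all }t.
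\]
Since $1-q_s\le e^{-q_s}$, it follows that
\begin{equation}\label{eqn:summable}
\sum_{s=1}^\infty q_s\le\log\frac{\alpha'}{\alpha'-\alpha}<\infty .
\end{equation}

Now return to the model with density $g$. We have $0\le D_\eta:=\int g\log(g/g_\eta)\le D-\log(1-\eta)$. So we can choose $\eta,\varepsilon>0$ such that $n_sD_\eta\le(1-2\varepsilon)\log s$ for all large $s$. Let $\Lambda_s:=\sum_i\log(g/g_\eta)(P_{s,i})$ be the log-likelihood ratio of batch $s$. A change of measure gives
\[
\PP{R_s>0}\le s^{1-\varepsilon}q_s+r_s,\qquad r_s:=\PP{\Lambda_s>(1-\varepsilon)\log s}.
\]
By the strong law of large numbers, the maximum of the first $m$ partial sums of i.i.d.\ variables with mean $D_\eta$ is $mD_\eta+o(m)$ almost surely. Here $D_\eta\ge D>0$ by \eqref{eqn:D}. Taking $m=\lfloor(1-2\varepsilon)(\log s)/D_\eta\rfloor\ge n_s$ shows that $r_s\to0$. Using \eqref{eqn:summable}, $n_s=O(\log s)$ and $N_t\ge t$,
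\[
\sum_{s\le t}\EE{R_s}\le\sum_{s\le t}n_s\big(s^{1-\varepsilon}q_s+r_s\big)=O(t^{1-\varepsilon}\log t)+o(N_t)=o(N_t).
\]
Hence $\power(t)\to0$.

\paragraph{Part (b).}
Let $\phi_t(u)$ be the conditional probability of rejecting a hypothesis given that its $p$-value is $u$, averaged over the first $N_t$ hypotheses. Put $x_t:=\int\phi_t$. Given its own $p$-value, the decision on a hypothesis is independent of whether that hypothesis is null. Since $0\le\phi_t\le1$ and $f,g$ are non-increasing,
\[
\power(t)=\int\phi_tf\le F(x_t),\qquad\frac1{N_t}\sum_{s\le t}\EE{R_s}=\int\phi_tg\le G(x_t).
\]

The two-groups model with null proportion $g(1)$ and non-null density $(g-g(1))/(1-g(1))$ gives the $p$-values the same distribution, and hence has the same $\phi_t$. In that model, $\sum_{s\le t}\EE{V_s}=N_t\,g(1)\,x_t$. The batches are independent, so $\sum_{s\le t}V_s/N_t$ and $\sum_{s\le t}R_s/N_t$ each have variance at most $\max_{s\le t}n_s/N_t$, which tends to zero.

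Suppose $x_t\to x>\tau$ along a subsequence. Along that subsequence, in the second model,
\[
\liminf\fdr(t)\ge\frac{g(1)\,x}{G(x)}>\alpha ,
\]
contradicting FDR control. Thus $\limsup_tx_t\le\tau$, and $\limsup_t\power(t)\le F(\tau)$. \qed

\end{document}
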